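**The Maximum Integrated Risk of Kernel Estimators of Lipschitz Density and Regression Functions**

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic maximum risk of a kernel estimator is found for Lipschitz density and regression functions under integrated squared error. The kernel may be Gaussian, Laplace, or any even density which is concave on its support. For these kernels a periodic sawtooth is least favorable. An example shows that this can fail for a unimodal kernel. The triangular kernel is the best concave kernel, and its optimized constant is 0.4609. This disproves a conjecture of Low (1989), which gives 0.3625.

## 0. Introduction

Let $R(M)$ be the set of functions on $[0,1]$ with $|f(x)-f(y)|\le M|x-y|$, and let $D(M)$ be the set of densities in $R(M)$. Under integrated squared error the minimax risk over either class is of order $(M/n)^{2/3}$. Low (1989) bounded the constant from below by $0.45\cdot12^{-1/3}\approx0.197$. The ellipsoid results of Efroimovich and Pinsker (1982) and Nussbaum (1985) bound it from above by $(3/(4\pi^2))^{1/3}\approx0.424$.

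Low proposed to narrow this gap with the triangular kernel $\Delta(x)=(1-|x|)_+$, which gives the asymptotically best linear estimator at a point (Sacks and Ylvisaker (1978, 1981)). He conjectured that a particular sawtooth is least favorable for it. This would lower the upper bound to $21^{-1/3}\approx0.3625$ and the ratio of the bounds to 1.84.

The difficulty lies in the bias. By a kernel we mean an even, bounded probability density $K$. Write $\langle\cdot\rangle$ for the mean over a period, and put

$$B(K)=\sup\{\langle (f-K*f)^2\rangle:\ f\text{ periodic with Lipschitz constant}\le1\},$$

$$V(K)=\int K^2,\qquad C(K)=3\,[B(K)V(K)^2/4]^{1/3}.$$

As Section 3 shows, $C(K)$ is the constant in the maximum risk at the best bandwidth. The usual bounds on $B(K)$ either maximize the bias at each point separately, or enlarge the class to an ellipsoid and use Parseval's identity. For $\Delta$ they give $1/9$ and $0.0393$, while the conjecture says $B(\Delta)=1/63$. We know of no earlier exact evaluation for the kernels treated here.

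In this paper we show that $B(K)$ is attained by a sawtooth when $K$ is concave on its support, Gaussian or Laplace. More generally this holds for every log-concave kernel satisfying two explicit inequalities. In particular $B(\Delta)=0.03263\ldots$, more than twice the conjectured value. The ratio 1.84 must be replaced by 2.34, and no concave kernel does better. These results concern kernel estimators. They do not determine the minimax constant.

The proof regards the corners of $f$ as particles of alternating sign and shows that equal spacing is optimal. The plan of first separating the particles and then using convexity comes from work on one-dimensional crystals. See Ventevogel (1978), Gardner and Radin (1979) and, for alternating signs, Bétermin, Knüpfer and Nolte (2020). Giuliani, Lebowitz and Lieb (2006) treat completely monotone interactions by reflection positivity. The interaction arising here is not even convex, and it has no repulsive core to keep the corners apart.

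Lower bounds for $B(K)$ are given in Section 1 and matching upper bounds in Section 2. Section 3 applies them to density estimation and regression.

## 1. Lower Bounds

### a) Sawtooth functions

Let $\hat K(\omega)=\int K(x)\cos\omega x\,dx$. If $f$ is periodic and $f'$ has Fourier coefficients $c_\omega$, then

$$\langle(f-K*f)^2\rangle=\sum_{\omega\ne0}|c_\omega|^2\Big(\frac{1-\hat K(\omega)}{\omega}\Big)^2.\tag{1.1}$$

The sawtooth $s_p$ is the function of period $2p$ which equals $p/2-|x|$ on $[-p,p]$. Taking $f=s_p$ gives

$$B(K)\ge b(p):=\frac{8p^2}{\pi^4}\sum_{j=1,3,5,\dots}\frac{(1-\hat K(j\pi/p))^2}{j^4}.\tag{1.2}$$

In particular $b(p)\le p^2/12$ if all the values of $\hat K$ in this sum are nonnegative.

Suppose now that $K$ is log-concave, so that its tails decay at least exponentially. Let $\xi,\xi'$ be independent with density $K$, and put

$$L(x)=P(\xi>x),\qquad \Lambda(x)=\int_{|x|}^\infty L,\qquad \Gamma=\Lambda*\Lambda,\qquad w=-\Gamma''.$$

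The functions $\Lambda$ and $\Gamma$ are even, log-concave and nonincreasing on $[0,\infty)$. The function $w$ is continuous and $\int w=0$. With $\delta_0$ the unit mass at zero, $\Lambda''=K-\delta_0$. Hence

$$w''=2K-K*K-\delta_0,\qquad 6\Gamma(t)=E(\xi+\xi'-t)_+^3-2E(\xi-t)_+^3\quad(t\ge0).\tag{1.3}$$

Since $f-K*f=-\Lambda'*f'$, the quantity in (1.1) is $\mathcal E(f')$, where

$$\mathcal E(u)=\langle(\Lambda'*u)^2\rangle=\langle u\,(w*u)\rangle .$$

Let $u$ have period $\ell$, take the values $\pm1$, and change sign at points $t_i$ with $t_{i+N}=t_i+\ell$. Then $\Lambda'*u=\pm2\sum_i(-1)^i\Lambda(\cdot-t_i)$, and so

$$\mathcal E(u)=\frac4\ell\sum_{i=1}^N\sum_{k\in\mathbb Z}(-1)^k\Gamma(t_{i+k}-t_i),\qquad b(p)=\frac4p\sum_{k\in\mathbb Z}(-1)^k\Gamma(kp).\tag{1.4}$$

The function $b$ is continuous and tends to zero at $0$ and $\infty$, so it has a maximum.

**Proposition 1.** *For $K=\Delta$ we have $b(2)=1/63$, $b(1)=19/630$ and*

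$$\max_p b(p)=\beta:=\max_{2/3\le p\le1}\frac{20-(2-p)^7+84(1-p)^5+132(1-p)^7}{630\,p}=0.03263\ldots\tag{1.5}$$

*The maximum is attained at a single point $p^*\approx0.796$.*

**Proof.** By (1.3), for $t\ge0$,

$$5040\,\Gamma(t)=(2-t)_+^7-4(1-t)_+^7-84(1-t)_+^5 .$$

For $p\ge1$ this gives $b(p)=(20-(2-p)_+^7)/(630p)$, which is decreasing. For $p\le0.6$ we have $b(p)\le p^2/12<b(1)$.

On $[0.6,1]$ the fraction in (1.5) equals $b(p)+8\Gamma(3p)/p$. It therefore bounds $b(p)$, with equality for $p\ge2/3$. With $z=1-p$, its numerator has second derivative $-42(1+z)^5+1680z^3+5544z^5$, which is negative for $0\le z\le0.4$. So the derivative of the fraction changes sign at most once. It changes from positive to negative between $p=0.795$ and $p=0.796$. ∎

The sawtooth in Low's conjecture has $p=2$. Halving its period already multiplies the squared bias by 1.9.

### b) Comparison of kernels

**Proposition 2.**

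*a) If $K$ is concave on its support, then $C(K)\ge C(\Delta)$, with equality only for rescalings of $\Delta$.*

*b) Every kernel satisfies $C(K)\ge(6/\pi^4)^{1/3}>0.394$.*

**Proof.** a) For bounded, compactly supported $k$ let $\mu(k)=\int|x|k$, and define

$$\|k\|=\sup_f\big\langle\big(f\textstyle\int k-k*f\big)^2\big\rangle^{1/2},$$

with $f$ as in the definition of $B$. This is a seminorm, and $\|k\|\le\mu(|k|)$. By scaling, $\Delta_s=(s-|x|)_+$ satisfies $\|\Delta_s\|=3B(\Delta)^{1/2}\mu(\Delta_s)$.

Since $C$ is scale invariant, we may suppose that $K$ has support $[-1,1]$. If $K$ is Lipschitz on the line, concavity gives $K=\alpha\Delta_1-\int\Delta_s\,\nu(ds)$, where $\alpha>0$ and $\nu=-K''\ge0$ on $(0,1)$. The reverse triangle inequality then yields

$$B(K)^{1/2}=\|K\|\ge3B(\Delta)^{1/2}\mu(K).$$

The same inequality for a general concave $K$ follows by applying this to $\min(K,j\Delta)$ and letting $j\to\infty$.

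Next, with $\mu=\mu(K)$,

$$2\mu\le\int\Delta_{3\mu}K\le(18\mu^3V(K))^{1/2}.$$

Thus $V(K)\ge2/(9\mu)$, with equality only if $K$ is proportional to $\Delta_{3\mu}$. Combining the two bounds gives $B(K)V(K)^2\ge\frac49B(\Delta)=B(\Delta)V(\Delta)^2$.

b) We may suppose $B(K)<\infty$. The first term of (1.2) gives $\hat K(\omega)\ge1-|\omega|/\Omega$, where $\Omega^2=8/(\pi^2B(K))$. By Parseval's identity $V(K)\ge\Omega/(3\pi)$, so $B(K)V(K)^2\ge8/(9\pi^4)$. ∎

## 2. Upper Bounds

In parts a) to c), $K$ is log-concave. Let $\tau\le\infty$ be the right end of its support. On $[0,\tau)$ the function $L$ is convex and log-concave, $L(0)=\frac12$, and the hazard rate $\lambda=K/L$ is nondecreasing. Put

$$c=\int(K*K-2K)_+,\qquad J(g)=\int_0^g t\,w(t)\,dt .$$

Since $\Gamma''=\Lambda'*\Lambda'$, we have $w=2Q-P$ on $[0,\infty)$, where

$$P(t)=\int_0^tL(x)L(t-x)\,dx,\qquad Q(t)=\int_0^\infty L(x)L(x+t)\,dx .$$

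On $(0,\tau)$ the ratio $Q/L$ is nonincreasing, by log-concavity. Also

$$\frac{P(t)}{tL(t)}=\int_0^1\frac{L(yt)L((1-y)t)}{L(t)}\,dy\quad\text{is nondecreasing and at least }\tfrac12.\tag{2.1}$$

Indeed the integrand starts at $\frac12$, and its logarithmic derivative in $t$ is $\lambda(t)-y\lambda(yt)-(1-y)\lambda((1-y)t)\ge0$.

### a) Local

We first show that the corners of a least favorable function cannot be close together.

**Lemma 1.**

*a) There is $a\in(0,\tau)$ with $a\le4w(0)$ such that $w>0$ on $[0,a)$, $w<0$ on $(a,2\tau)$, and $w=0$ from $2\tau$ on. In particular $\Gamma$ is convex on $[a,\infty)$.*

*b) We have $c\le\frac14$, and $J(g)>g^3/48$ for $0<g\le a$.*

**Proof.** a) By (2.1) and the monotonicity of $Q/L$,

$$w(t)/L(t)+t/2\quad\text{is nonincreasing on }[0,\tau).\tag{2.2}$$

Its value at zero is $2w(0)>0$. If $\tau<\infty$, then $w=-P$ on $[\tau,\infty)$, and $P$ is positive exactly on $(0,2\tau)$. These facts give a).

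b) The kernel is a mixture of uniform densities $k_s$ on $[-s,s]$. Hence $K*K-2K$ is a mixture of the functions $k_s*k_{s'}-k_s-k_{s'}$ with $s'\le s$. Each is nonpositive on $[-s,s]$ and is nonnegative with mass $s'/(4s)$ outside it. Thus $c\le\frac14$.

For $t\le g\le a$, (2.2) gives $w(t)\ge\frac12(g-t)L(t)$. By Jensen's inequality $J(g)\ge g^3L(g/2)/12$. It remains to prove $L(a/2)>\frac14$.

Rescale so that $a=1$, and suppose $L(\frac12)\le\frac14$. By convexity $2L(x)\le1-x$ on $[0,\frac12]$. Moreover $\lambda\ge\log4$ beyond $\frac12$. Therefore $2L(x)\le4^{-x}$ for $x\ge\frac12$, and $L(1+x)\le4^{-x}L(1)$ for $x\ge0$. Since $4^{-x}\le1-x$ on $[0,\frac12]$,

$$2Q(1)\le L(1)\Big[\int_0^{1/2}(1-x)^2dx+\int_{1/2}^\infty16^{-x}dx\Big]<0.39\,L(1)<P(1).$$

This contradicts $w(1)=0$. ∎

**Lemma 2.** *Suppose $d>0$ and $J(d)>cd^3/12$. For all large $\ell$, the maximum of $\mathcal E(u)$ over functions of period $\ell$ with $|u|\le1$ is attained by a nonconstant function with values $\pm1$ whose sign changes are more than $\max(a,d)$ apart.*

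**Proof.** Convolution with $\Lambda'$ is a compact operator on $L^2$ of the circle, so a maximizer $u$ exists. The function $H=w*u$ is continuous and has mean zero, and

$$\mathcal E(u+v)=\mathcal E(u)+2\langle Hv\rangle+\mathcal E(v).\tag{2.3}$$

Since $\hat K(\omega)<1$ for $\omega\ne0$, we have $\mathcal E(v)>0$ for every nonconstant $v$. By (2.3), $u=\operatorname{sign}H$ almost everywhere on $\{H\ne0\}$. The set $\{H=0\}$ is null, since otherwise an admissible nonconstant $v$ supported on it would increase $\mathcal E$. It therefore suffices to bound the length of each component of $\{H\ne0\}$ from below.

After a translation and a change of sign, let such a component be $I=(0,g)$, with $H>0$ on $I$. Suppose $g\le\max(a,d)$. Apply (2.3) with $v=-2$ on $I+\ell\mathbb Z$ and $v=0$ elsewhere. Maximality gives

$$\int_IH\ \ge\ 2\int_0^g(g-t)w(t)\,dt-\varepsilon_\ell\, g^2.\tag{2.4}$$

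The last term accounts for the translates of $I$. Here $\varepsilon_\ell$ does not depend on $g$ or $u$, and tends to zero as $\ell\to\infty$.

Since $\int w=0$, we may write $H=w*(1+u)=H_1+H_2$. Here $H_1=2w*1_I$, $H_2=2w*\psi$, and $\psi$ is the indicator of $\{u=1\}\setminus I$. Let

$$T(F)=\int_IF-\tfrac g2\,(F(0)+F(g)).$$

Then $T(H)=\int_IH$, and direct calculation gives

$$T(H_1)=4\int_0^g(g-t)w(t)\,dt-2g\int_0^gw(t)\,dt.$$

By (1.3), $H_2''=2(2K-K*K)*\psi\ge-2c$ on $I$. Hence $T(H_2)\le cg^3/6$. Comparison with (2.4) yields

$$J(g)-cg^3/12\le\varepsilon_\ell\, g^2/2.\tag{2.5}$$

The left side is positive on $(0,a]$ by Lemma 1. If $d>a$ it is also positive on $[a,d]$, since it is nonincreasing there and positive at $d$. After division by $g^2$ it tends to $w(0)/2>0$ as $g\to0$. So (2.5) is impossible when $\ell$ is large. ∎

### b) Global

Convexity acts in opposite directions on the odd and even terms of (1.4). We separate them by writing $b(p)=4(U(p)-W(p))/p$, where

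$$U(m)=\Gamma(0)-2\Gamma(m)+2\sum_{k=2,4,\dots}\Gamma(km),\qquad W(m)=2\sum_{k=3,5,\dots}\Gamma(km).$$

**Lemma 3.** *If $q>a/2$ and $U''(q)\le0$, then $U$ is concave on $[q,\infty)$.*

**Proof.** Let $G=-w=P-2Q$, so that

$$\tfrac12U''(m)=\sum_{k=2,4,\dots}k^2G(km)-G(m).$$

By Lemma 1, $U''>0$ on $(a/2,a]$ and $U''\le0$ on $[\tau,\infty)$. On $(a,\tau)$ put

$$\rho(m)=\sum_{k=2,4,\dots}k^2\,\frac{G(km)}{G(m)}.$$

This function is continuously differentiable. It suffices to show that $\rho'(m)<0$ whenever $\rho(m)\le1$.

For $0<t<2\tau$ we have $-P'/P=\eta-\sigma$, where

$$\eta(t)=\frac1{P(t)}\int_0^tK(x)L(t-x)\,dx,\qquad \sigma(t)=\frac{L(t)}{2P(t)}.$$

By (2.1), $t\sigma(t)$ is nonincreasing and lies in $[0,1]$. The number $\eta(t)$ is the mean of $\lambda$ under the density $L(x)L(t-x)/P(t)$ on $[0,t]$. These densities have monotone likelihood ratio in $t$, because $L1_{[0,\infty)}$ is log-concave. Hence $\eta$ is nondecreasing, as in Efron (1965).

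For $t<\tau$ we have $\eta(t)\le\lambda(t)$. Also $-Q'(t)=\int_0^\infty L(x)K(x+t)\,dx$ lies between $\lambda(t)Q(t)$ and $L(t)/2$. For $t\ge\tau$, both $Q$ and $\sigma$ vanish. In either case

$$(\eta-3\sigma)P\ \le\ -G'\ \le\ (\eta-\sigma)G.\tag{2.6}$$

Now let $m\in(a,\tau)$ satisfy $\rho(m)\le1$. Put $y=m\eta(2m)$ and $s=2m\sigma(2m)\in[0,1]$. Since $G(2m)\le G(m)/4$, the right side of (2.6) gives

$$\log4\le\int_m^{2m}(\eta-\sigma)\,dt\le y-s\log2 .$$

Because $\log8>2$, it follows that $y>2s$.

For $t=km<2\tau$ with $k\ge2$, we then have $t(\eta(t)-3\sigma(t))\ge2y-3s>0$. Also $m(\eta(m)-\sigma(m))\le y-s$. Using (2.6) and $P\ge G>0$, we obtain

$$m\frac{d}{dm}\log\frac{G(km)}{G(m)}\le-(2y-3s)+(y-s)=2s-y<0 .$$

This applies in particular to $k=2$. Terms with $km\ge2\tau$ vanish together with their derivatives. Hence $\rho'(m)<0$. ∎

**Theorem 1.** *Let $K$ be a log-concave kernel. Suppose there are numbers $p_0>d\ge2w(0)$ with*

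$$J(d)>cd^3/12,\tag{2.7}$$

$$b(d)+\frac8d\sum_{k=3,5,\dots}\Gamma(kd)<b(p_0).\tag{2.8}$$

*Then $B(K)=\max_pb(p)$.*

**Proof.** The left side of (2.8) is $4U(d)/d$, and the right side is at most $4U(p_0)/p_0$. Also $U(m)/m$ is positive for large $m$ and tends to zero. So $U(m)/m$ attains its maximum over $[d,\infty)$ at some $q>d\ge a/2$. At this point $U'(q)=U(q)/q$ and $U''(q)\le0$. By Lemma 3 the function

$$\bar U(m)=\begin{cases}mU(q)/q,&m\le q,\\ U(m),&m\ge q,\end{cases}$$

is concave. It dominates $U$ on $[d,\infty)$.

A periodic function has arbitrarily large periods. It is therefore enough to bound $\mathcal E(u)$ for the maximizer $u$ of Lemma 2. Let its sign changes be $t_i$, with $N$ in each period, and write "av" for an average over $i=1,\dots,N$. Put

$$m_i=\tfrac12(t_{i+2}-t_i),\qquad \bar m=\operatorname{av}m_i=\ell/N,\qquad A_k=\operatorname{av}\Gamma(t_{i+k}-t_i).$$

All gaps exceed $a$, so Jensen's inequality applies to $\Gamma$. We use it in three ways.

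- Since $m_i$ is the mean of two adjacent gaps, $A_1\ge\operatorname{av}\Gamma(m_i)$.
- For even $k$, $t_{i+k}-t_i$ is the mean of $km_i,km_{i+2},\dots,km_{i+k-2}$. Hence $A_k\le\operatorname{av}\Gamma(km_i)$.
- For odd $k\ge3$, $A_k\ge\Gamma(k\bar m)$.

Since every $m_i$ exceeds $d$, (1.4) now gives

$$\mathcal E(u)\le\frac4{\bar m}\big[\operatorname{av}U(m_i)-W(\bar m)\big]\le\frac4{\bar m}\big[\bar U(\bar m)-W(\bar m)\big].$$

If $\bar m\ge q$, the last expression is $b(\bar m)$. If $\bar m<q$, it is at most $b(q)$, because $W(m)/m$ is nonincreasing. Together with (1.2) this proves the theorem. ∎

### c) Particular kernels

**Theorem 2.** *The hypotheses of Theorem 1 hold, and so $B(K)=\max_pb(p)$, for*

*a) every kernel which is concave on its support,*

*b) the Gaussian kernel,*

*c) the Laplace kernel.*

**Proof.** a) The hypotheses are scale invariant. Take the support to be $[-1,1]$, and let $d=\frac13$ and $p_0=1$.

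On $[0,1]$ the function $K-\Delta$ is concave, has integral zero and is nonnegative at 1. It can therefore change sign only from negative to positive. This and the convexity of $L$ give

$$(1-x)^2/2\le L(x)\le(1-x)/2,\qquad 0\le x\le 1.\tag{2.9}$$

The upper bound gives $2w(0)=4\int_0^1L^2\le d$. Since $K$ and $\Delta$ are nonincreasing on $[0,1]$, the lower bound gives

$$K*K\le\int K^2\le\int K\Delta\le\int\Delta^2=\tfrac23.$$

We now check (2.7). Let $\kappa=K(0)=\frac12+z$, where $0\le z\le\frac12$. The same sign argument shows that $L$ dominates the tail function of the trapezoidal density on $[-1,1]$ with height $\kappa$. Integrating the square of that tail function gives

$$w(0)\ge\frac1\kappa\Big(\frac1{12}+\frac{2z^3}{15}\Big).$$

By (1.3), $w'(0+)=-\frac12$ and $w''(t)\ge2\kappa(1-t)-\frac23$ on $(0,1)$. Hence

$$w(t)\ge w(0)-t/2+(\kappa-\tfrac13)t^2-\kappa t^3/3.$$

It follows that

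$$\frac{\kappa}{d^2}\Big(J(d)-\frac{d^3}{48}\Big)\ge\frac1{24}+\frac{z^3}{15}+\frac{41\kappa^2}{1620}-\frac{31\kappa}{432}\ge0.012-0.047z+0.025z^2+0.066z^3.$$

The last polynomial is convex on $[0,\frac12]$, and its tangent at $z=\frac38$ exceeds $0.001$ throughout that interval. Since $c\le\frac14$, (2.7) follows.

For (2.8) write $\Lambda(x)=(1-x)^2\phi(x)$ on $[0,1]$, where $\phi(x)=\int_0^1vK(x+v(1-x))\,dv$ is nonincreasing. Then

$$\Gamma(1)=\int_0^1\phi(x)\phi(1-x)x^2(1-x)^2dx\le\int_0^1\phi^2x^2(1-x)^2dx\le\frac16\int_0^1\phi^2(1-x)^4dx=\frac{\Gamma(0)}{12}.$$

The second inequality holds because the Beta(3,3) law is stochastically larger than the Beta(1,5) law. From (2.9) we also get $\Gamma(0)\ge1/126$ and $24\,\Gamma(\frac53)\le1/4860$.

For odd $j$,

$$\hat K(j\pi)=\frac2{j\pi}\int_0^1(-K'(x))\sin j\pi x\,dx\ge0,$$

because $-K'$ is nonnegative and nondecreasing and $\int_y^1\sin j\pi x\,dx\ge0$ for every $y$. Thus $b(\frac13)\le1/108$. Since $b(1)=4\Gamma(0)-8\Gamma(1)$, the right side of (2.8) exceeds the left by

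$$4\Gamma(0)-32\Gamma(1)-24\Gamma(\tfrac53)-b(\tfrac13)\ge\frac2{189}-\frac1{4860}-\frac1{108}>0.$$

b) Let $K$ be the standard normal density, $d=0.8$ and $p_0=2$. By (1.3), $w(0)=(2-\sqrt2)/\sqrt{2\pi}=0.2336\ldots$, $w'(0+)=-\frac12$, and $w''(t)\ge0.515-0.4t^2$ for $t>0$. Hence

$$J(d)/d^2\ge0.1168-d/6+0.0643d^2-d^4/180>0.022>d/48,$$

which gives (2.7).

Again by (1.3), $\Gamma(0)>0.11$ and $\Gamma(2.4)<0.0065$. Log-concavity of $\Gamma$ gives $\Gamma(t+1.6)\le0.16\,\Gamma(t)$ for $t\ge2.4$. The left side of (2.8) is therefore less than $d^2/12+0.065/0.84<0.14$. The first term of (1.2) gives $b(2)>0.16$.

c) Let $K=\frac12e^{-|x|}$, $d=1.6$ and $p_0=3.2$. For $t\ge0$ we have $4\Gamma(t)=(1+t)e^{-t}$ and $4J(t)=(1+t+t^2)e^{-t}-1$. Also $w(0)=\frac14$ and $c=\frac12e^{-3}$. The two sides of (2.7) are approximately $0.0104$ and $0.0085$. Those of (2.8) are approximately $0.199$ and $0.213$. ∎

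### d) An example

Some condition beyond unimodality is needed.

**Proposition 3.** *There is a compactly supported kernel, nonincreasing on $[0,\infty)$, with $B(K)>\sup_pb(p)$.*

**Proof.** Take a smooth even function $\chi$ with $0\le\chi\le1$ which equals 1 at $\pm1,\pm2,\pm4$ and is supported within distance $0.1$ of these points. Let $k$ be the even Schwartz function with $\hat k(\omega)=|\omega|\chi(\omega)$, and put

$$K_\varepsilon(x)=\frac{\varepsilon}{\pi(x^2+\varepsilon^2)}-\varepsilon\theta k(x).$$

The derivative $|k'(x)|$ is bounded by a multiple of $|x|/(1+x^2)^2$. We can therefore fix $\theta>0$ so that, for every $\varepsilon\le1$, $K_\varepsilon$ is a kernel which decreases on $[0,\infty)$. As $\varepsilon\downarrow0$,

$$\frac{1-\hat K_\varepsilon(\omega)}{\varepsilon|\omega|}=\frac{1-e^{-\varepsilon|\omega|}}{\varepsilon|\omega|}+\theta\chi(\omega)\ \uparrow\ 1+\theta\chi(\omega).\tag{2.10}$$

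For a periodic function with values $\pm1$, the weights $|c_\omega|^2$ form a probability measure. For $s_p'$ this measure gives the support of $\chi$ mass at most $8/\pi^2$. Indeed the fundamental frequencies $\pm\pi/p$ together have this mass, and if they lie in the support then no other odd multiple does. Hence for $K_\varepsilon$ and all $p$,

$$b(p)\le\varepsilon^2A,\qquad A=1+\frac8{\pi^2}(2\theta+\theta^2).$$

Let $u$ have period $2\pi$, with $u=1$ on an arc covering $\frac38$ of the period and $u=-1$ elsewhere. Its mass at $\pm1,\pm2,\pm4$ is

$$\frac8{\pi^2}\sum_{j=1,2,4}\frac{\sin^2(3\pi j/8)}{j^2}>1.04\cdot\frac8{\pi^2}.$$

Alternate $N$ periods of $u$ with $N$ periods of $-u$. The result has mean zero, so it is the derivative of a periodic function $f$. As $N\to\infty$ its autocorrelation converges to that of $u$, so its spectral measure converges weakly. Fix $N$ so large that $\sum|c_\omega|^2(1+\theta\chi(\omega))^2>A$. By (1.1) and (2.10), $\langle(f-K_\varepsilon*f)^2\rangle>\varepsilon^2A$ for small $\varepsilon$.

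Finally replace $K_\varepsilon$ by $\tilde K=(K_\varepsilon-K_\varepsilon(z))_+$. As $z\to\infty$, $\int(1-\cos\omega x)\tilde K(x)\,dx$ increases to $1-\hat K_\varepsilon(\omega)$. With this multiplier in (1.1), both inequalities persist for large $z$. Normalizing $\tilde K$ multiplies all squared biases by the same factor. ∎

## 3. Maximum Risk

In density estimation $X_1,\dots,X_n$ are i.i.d. with density $f\in D(M)$. In regression $Y_i=f(i/(n+1))+e_i$, where $f\in R(M)$ and the $e_i$ are independent $N(0,1)$ variables.

Fix $D>0$, and let $h=Dn^{-1/3}$ and $K_h=h^{-1}K(\cdot/h)$. We treat the boundary by reflection, putting

$$k_h(x,y)=\sum_{j\in\mathbb Z}\big[K_h(x-y-2j)+K_h(x+y-2j)\big].$$

The estimators in the two problems are respectively

$$\hat f_n(x)=\frac1n\sum_ik_h(x,X_i),\qquad \hat f_n(x)=\sum_iY_i\int_{(i-1)/n}^{i/n}k_h(x,y)\,dy .$$

**Theorem 3.** *Let $K$ satisfy the hypotheses of Theorem 1, and let $M>0$. In both problems*

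$$\lim_{n\to\infty}n^{2/3}\sup_fE_f\int_0^1(\hat f_n-f)^2=M^2D^2\max_pb(p)+\frac{V(K)}D.\tag{3.1}$$

*The minimum of this limit over $D$ is $C(K)M^{2/3}$.*

**Proof.** Extend $f$ to an even function of period 2. The Lipschitz constant is unchanged, and $\int_0^1k_h(x,y)f(y)\,dy=K_h*f(x)$. This is the mean of $\hat f_n(x)$ in the density problem. In the regression problem it is within $M/n$ of the mean. By scaling and Theorem 1,

$$\int_0^1(f-K_h*f)^2\le M^2h^2\max_pb(p).$$

Choose $p_n$ tending to a maximizer of $b$, with $1/(p_nh)$ an integer. For large $n$ the functions

$$f_n(x)=1\pm Mh\,s_{p_n}(x/h)\tag{3.2}$$

belong to $D(M)$. They attain the bound asymptotically.

For the variance, note that

$$\int_0^1k_h(x,y)^2dx=\sum_j\big[(K*K)_h(2j)+(K*K)_h(2y-2j)\big].$$

The first terms sum to $V(K)/h+O(1)$. The sum of the second terms has integral $\frac12$ over $0\le y\le1$. Densities in $D(M)$ are bounded by $1+M$, so the integrated variance is $V(K)/(nh)+O(1/n)$ uniformly in $f$.

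In regression, $k_h(x,\cdot)$ is replaced by its averages over cells of length $1/n$. Its supremum and total variation are $O(1/h)$, so its squared norm changes by $O(1/(nh^2))$. The same variance formula follows.

Adding bias and variance gives (3.1). The minimum occurs at $D^3=V(K)/(2M^2B(K))$. ∎

Low's estimator uses $K=\Delta$ and is held constant within distance $h$ of each endpoint. It agrees with $\hat f_n$ on $[h,1-h]$, and the two end intervals contribute $O(1/n)$ to either risk. His additional restriction $f(x_0)\le1$ is met by one choice of sign in (3.2). We therefore have the following correction of his (2.4) and (2.5).

**Corollary.** *For $M=1$ and every $D>0$, the limit of $n^{2/3}$ times the maximum risk of Low's estimator is*

$$\beta D^2+\frac2{3D},$$

*with $\beta=0.03263\ldots$ given by (1.5). This exceeds the conjectured value $D^2/63+2/(3D)$. Its minimum is $(3\beta)^{1/3}\approx0.4609$, attained at $D\approx2.17$. No kernel concave on its support gives a smaller limit in (3.1).*

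The table below was obtained by maximizing the explicit function $b$ numerically. The last column is the ratio of $C(K)$ to Low's lower bound.

| Kernel | Maximizing $p$ | $B(K)$ | $C(K)$ | Ratio |
|---|---|---|---|---|
| Uniform on $[-1,1]$ | 1.00 | 0.0833 | 0.520 | 2.65 |
| Epanechnikov on $[-1,1]$ | 0.83 | 0.0432 | 0.472 | 2.40 |
| Triangular | 0.80 | 0.0326 | 0.461 | 2.34 |
| Gaussian | 2.02 | 0.170 | 0.450 | 2.29 |
| Laplace | 3.28 | 0.213 | 0.448 | 2.28 |

The triangular kernel is best at a point, but the Gaussian and Laplace kernels have smaller maximum integrated risk. None of the five reaches the ellipsoid bound 0.424. By Proposition 2 b), no kernel has $C(K)$ as small as the conjectured 0.3625.

**Conjecture.** The equality $B(K)=\max_pb(p)$ holds for every log-concave kernel.

We have not proved this. Lemmas 1 and 3 hold for all such kernels, so it would suffice to show that (2.7) and (2.8) can always be satisfied.
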